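# Step Sizes Determine the False-Positive Budget of Signed Compression Progress

Claude

*Autonomous unpublished manuscript*

## Abstract

Mittal and Gupta show that signed compression progress on an audit panel of size $n$ overstates true improvement by at most $2\Delta_n$, where $\Delta_n$ is the uniform deviation over the reachable models. For large models this can be vacuous. In their scheduling protocol, however, the agent only chooses which of $K$ sources supplies each update. We determine the best budget that any reward rule can offer in this protocol, when the learner runs gradient descent on convex Lipschitz sources and the audit loss is Lipschitz. The answer is an explicit function of the step sizes. It is tight up to an absolute constant for every step-size sequence, horizon, $K$ and $n\ge\log K$, and signed progress attains it.

With weight decay $\lambda$ and steps $1/(\lambda t^{a})$, the optimal budget at the worst horizon scales as $(\log K/n)^{a/2}$. With a constant step, two fixed sources force an error that no panel size removes. With steps $1/(\lambda t)$, the $K^T$ schedules cost no more than $K$ fixed models, in any dimension and even if the panel is public. The upper bound rests on a sharp inequality for the Gaussian width of the reachable set. For smooth sources and a constant step, we show that Goodhart resistance has a threshold at the stability limit of gradient descent.

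## 1 Introduction

An agent rewarded for compression progress is paid when its model predicts better. Mittal and Gupta [1] measure this on a fixed audit panel and keep the sign of each change. Total reward then depends only on the first and last models, so it exceeds true improvement by at most $2\Delta_n(\mathcal F)$ along every trajectory in a class $\mathcal F$. They pair this reward with a scheduler that picks one of $K$ training sources at each step.

The size of the budget in that protocol is left open. The parameter ball is too large a choice of $\mathcal F$: for Lipschitz losses its deviation need not be small once the dimension exceeds $n$ [2]. Counting the $K^T$ schedules gives order $\sqrt{T\log K/n}$, which is useless after $n$ steps. It is also unclear whether another reward rule could do better.

We settle both questions for convex sources. Let $c_t$ be the weight of the $t$-th gradient in the final model. If the training losses are $G$-Lipschitz and the audit loss is $\rho$-Lipschitz, the optimal budget is $\Theta(\rho G\Psi)$, where

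$$
\Psi=\sqrt{\frac{\log K}{n}}\left(\sum_{t=1}^T c_t+\sum_{k\ge0:\;2^k\le n/\log K}2^{k/2}\Big(\sum_{t=2^k}^{T}c_t^2\Big)^{1/2}\right).\tag{1}
$$

The first sum reflects the scheduler's ability to favor one source. The second reflects its ability to write a message with its early choices, which later steps amplify. With weight decay $\lambda$, the formula gives the following rates.

| Step size | Optimal budget at the worst horizon, in units of $\rho G/\lambda$ |
|---|---|
| $1/(\lambda t)$ | $\sqrt{\log K/n}$ |
| $1/(\lambda t^a)$, $0<a<1$ | $(\log K/n)^{a/2}$ |
| constant $\eta$ | $\sqrt{\eta\lambda}+\sqrt{\log K/n}$ |

**Contributions.** First, we construct fixed sources on which every reward rule errs by order $\rho G\Psi$ (Theorem 1). Second, we bound the Gaussian width of the reachable set, with a leading constant that is sharp for every step-size sequence (Theorem 2). Third, we deduce that signed progress matches the lower bound with no logarithmic loss (Theorem 3). Fourth, we locate the step size and curvature at which smooth sources lose a vanishing horizon-free budget (Theorem 4).

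## 2 Related work

**Holdout reuse.** The reusable holdout, the Ladder and their successors protect a panel by controlling what is released about it [3, 4, 5, 6]. They allow arbitrary submitted models and need the panel to be secret. Our upper bounds restrict the agent to scheduling and need no secrecy.

**Covers of reachable models.** For choosing a static mixture of $K$ sources on $n$ target examples, Mansour et al. [7] prove a penalty of $\tilde O(\sqrt{K/n})$, also under strong convexity, and show that it is necessary for general classes. Wegel et al. [8] study covering numbers of Pareto fronts. The closest work on trajectories is by Park, Şimşekli and Erdogdu [9], who cover the iterates of contractive SGD by recording its most recent choices. Applied to $K$ sources, their cover has logarithmic size of order $(\eta\lambda)^{-1}\log K\log(1/\varepsilon)$, which diverges as the step shrinks. Theorem 4 removes that dependence, and Theorems 2 and 3 need no contraction.

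**Nonsmooth gradient descent.** Maxima of affine functions that push each step into a new coordinate go back to Nemirovski. They underlie the instability and overfitting examples of [10, 11]. We use a branching version, combined with a second-moment argument for a path planted in a tree, as in [12].

**Gaussian processes.** Maurer's chain rule [13] bounds the width of the image of a set under a family of maps, but loses a constant factor at each application. Our inequalities lose no such factor, so they can be iterated indefinitely. The proofs borrow the change of variables used in objective perturbation [14], peeling inside a logarithm [15], and the lifting of a contraction to a continuous motion [16]. The extremal example is the generalized random energy model [17, 18].

## 3 Setup: scheduling against an exposed panel

Logarithms are natural, and $\asymp$ and $\gtrsim$ hide absolute constants. We assume $K\ge2$ and $N:=n/\log K\ge1$. The length-$t$ prefix of a word $u$ is $u|t$.

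**Definition 1 (Scheduled learner).** At step $t$, source $j\in[K]$ offers a convex $G$-Lipschitz function $f_{t,j}$ on $\mathbb R^d$, with a fixed choice of subgradients $\nabla f_{t,j}$. A schedule $(j_1,\dots,j_T)$ produces

$$
\theta_0=0,\qquad \theta_t=\alpha_t\theta_{t-1}-\eta_t\nabla f_{t,j_t}(\theta_{t-1}),
$$

where $\alpha_t,\eta_t>0$ are fixed in advance. Since $\alpha_1$ is immaterial, we set it to $1$. Weight decay $\lambda$ means $\alpha_t=1-\lambda\eta_t$ for $t\ge2$. We write $\theta_u$ for the state after a word $u$, and put

$$
\mathcal R_T=\{\theta_u:u\in[K]^T\},\qquad c_t=\eta_t\prod_{s=t+1}^T\alpha_s,\qquad \sigma(t)=\Big(\sum_{s=t}^Tc_s^2\Big)^{1/2}.
$$

The sources are *fixed* if $f_{t,j}$ does not depend on $t$. Random minibatches drawn independently of the panel are covered by conditioning on them.

**Definition 2 (Audit and reward excess).** The audit loss $\ell(\theta,z)$ is $\rho$-Lipschitz in $\theta$ and need not be convex. Its mean under $\mathsf Q$ is $\mathcal E$, and its mean over a panel of $n$ independent draws is $\widehat{\mathcal E}_n$. Signed progress pays a total of $\widehat{\mathcal E}_n(0)-\widehat{\mathcal E}_n(\theta_T)$. Its excess over true improvement is $D(\theta_T)$, where

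$$
D(\theta)=\big[\widehat{\mathcal E}_n(0)-\widehat{\mathcal E}_n(\theta)\big]-\big[\mathcal E(0)-\mathcal E(\theta)\big].
$$

The budget in [1] must hold for all admissible trajectories at once. Equivalently, it must hold against an *exposed* scheduler, meaning one that has read the panel.

A *reward rule* is any randomized payment procedure that sees the panel, the sources, the audit loss and the schedule, but not $\mathsf Q$. A rule that pays very little avoids false positives trivially, so a lower bound must also count underpayment.

**Definition 3 (Forced gap).** Sources *force the gap* $\Gamma$ if there is a bounded $\rho$-Lipschitz audit log-loss for which every reward rule fails in at least one of two ways:

- For some $\mathsf Q$, an exposed scheduler makes zero true improvement and is paid at least $\Gamma$ with probability at least $3/8$.
- For some $\mathsf Q$, a fixed schedule is paid at least $\Gamma$ less than its true improvement with probability at least $3/8$.

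## 4 Theorems

### 4.1 Every reward rule: a gap of order $\Psi$

**Lemma 1 (Branching sources).** For every $\varepsilon\in(0,1)$ there are fixed sources and orthonormal vectors $e_v$, indexed by nonempty words, such that for all $u\in[K]^T$,

$$
\theta_u=\sum_{t=1}^Tc_t'\,e_{u|t},\qquad\text{where } c_t'\ge(1-\varepsilon)Gc_t .
$$

The sources are differentiable wherever the learner queries them.

*Proof.* Let $G'=(1-\varepsilon/2)G$ and let $\xi>0$ be small. Set $\theta_\emptyset=0$, and for $|v|=t-1<T$ define

$$
g_{v,j}=\xi\theta_v-G'e_{vj},\qquad \theta_{vj}=\alpha_t\theta_v-\eta_tg_{v,j}.
$$

The terminal states have the stated form with $c_t'=G'\eta_t\prod_{s>t}(\alpha_s-\xi\eta_s)$. For small $\xi$, all these factors are positive, $c_t'\ge(1-\varepsilon)Gc_t$, and $\|g_{v,j}\|\le G$. The states $\theta_v$ then have nonnegative coordinates and distinct supports.

It remains to realize the gradients. Put

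$$
f_j(\theta)=\max_{|v|<T}\Big\{\langle g_{v,j},\theta\rangle-\tfrac\xi2\|\theta_v\|^2\Big\}.
$$

This function is convex and $G$-Lipschitz. At $\theta=\theta_u$ with $|u|<T$, the term indexed by $v$ equals

$$
\tfrac\xi2\|\theta_u\|^2-\tfrac\xi2\|\theta_v-\theta_u\|^2-G'\langle e_{vj},\theta_u\rangle .
$$

It is uniquely maximized at $v=u$. Hence $\nabla f_j(\theta_u)=g_{u,j}$. ∎

**Lemma 2 (Planted path).** Let $2^L\le N$ and $s_0\ge\dots\ge s_L>0$. Suppose each word $u\in[K]^{2^L}$ is assigned a state $\vartheta_u\in\mathcal R_T$ with $\|\vartheta_u\|\ge s_0$, and that $\|\vartheta_u-\vartheta_v\|\ge s_k$ whenever $u|2^k\ne v|2^k$. Then the sources force the gap

$$
\Gamma=\frac{\rho}{70\sqrt N}\sum_{k=0}^L2^{k/2}s_k .
$$

*Proof.* An audit point $z$ has one sign $z_v\in\{\pm1\}$ for each word $v$ of length $1,2,4,\dots,2^L$. Put $s_{L+1}=0$ and $\omega_k=\rho(s_k-s_{k+1})/2$, and define

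$$
\ell(0,z)=\frac{\rho s_0}2,\qquad \ell(\vartheta_u,z)=\frac{\rho s_0}2-\sum_{k=0}^L\omega_k\,z_{u|2^k}.
$$

If $k$ is the first level at which $u$ and $v$ differ, their losses differ by at most $2\sum_{i\ge k}\omega_i=\rho s_k$. Each differs from $\ell(0,z)$ by at most $\rho s_0/2$. So $\ell(\cdot,z)$ is $\rho$-Lipschitz on these points. Extend it to $\mathbb R^d$ by McShane's formula and truncate to $[0,\rho s_0]$. This is a log-loss: take input $z$, constant label $1$, and $p_\theta(1\mid z)=e^{-\ell(\theta,z)}$.

Under $\mathsf Q_0$, the signs are independent and fair, and every $\vartheta_u$ has true improvement zero. Under $\mathsf Q_u$, they remain independent, but $z_{u|2^k}$ has mean $b_k=\frac15\sqrt{2^k/N}$ for each $k$. With $b_{-1}=0$, the true improvement of $\vartheta_u$ under $\mathsf Q_u$ is

$$
\sum_k\omega_kb_k=\frac\rho2\sum_ks_k(b_k-b_{k-1})\ge\frac\rho2\,(1-2^{-1/2})\sum_ks_kb_k\ge2\Gamma .
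$$

Let $\bar{\mathsf Q}$ be the average of $\mathsf Q_u^n$ over $u$, and put $x_k=2^k\log K$. Independent uniform words $u,v$ agree at level $k$ with probability $e^{-x_k}$, and $n\sum_{i\le k}b_i^2\le2x_k/25$. Splitting according to the last level of agreement gives

$$
\chi^2(\bar{\mathsf Q}\,\|\,\mathsf Q_0^n)
=\mathbb E_{u,v}\prod_{k:\,u|2^k=v|2^k}(1+b_k^2)^n-1
\le\sum_ke^{-x_k}\big(e^{2x_k/25}-1\big).
$$

By convexity, $e^{2x/25}-1\le\frac4{25}e^{x/2}$. The sum is therefore at most $\frac4{25}\sum_{k\ge0}2^{-2^{k-1}}<\frac14$. Hence the two panel laws are within total variation $\frac12\sqrt{\chi^2}\le\frac14$.

Now compare two experiments, each ending with a schedule that reaches $\vartheta_u$. In the first, $u$ is uniform and the panel is drawn from $\mathsf Q_u^n$. In the second, the panel $A$ is drawn from $\mathsf Q_0^n$, and an exposed scheduler picks $u$ with probability proportional to $\mathsf Q_u^n(A)$. The law of $u$ given the panel is the same in both. So the total payment $R$ of any rule satisfies

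$$
\Pr\nolimits_1(R<\Gamma)+\Pr\nolimits_2(R\ge\Gamma)\ge\tfrac34 .
$$

If the second term is at least $3/8$, the rule overpays. Otherwise it underpays for some fixed $u$. ∎

**Theorem 1 (Lower bound).** For all $K$, $n\ge\log K$, $T$ and $(\alpha_t,\eta_t)$, there are fixed convex $G$-Lipschitz sources that force the gap $\rho G\Psi/210$.

*Proof.* Write $\Psi=(X+Y)/\sqrt N$, where $X$ and $Y$ are the two sums in (1).

For the linear sources $f_j(\theta)=-G\langle e_j,\theta\rangle$, the constant schedules reach $GXe_1,\dots,GXe_K$. Lemma 2 with $L=0$ gives the gap $\rho GX/(70\sqrt N)$.

For the sources of Lemma 1 with $\varepsilon=1/2$, take $L=\lfloor\log_2\min(N,T)\rfloor$ and pad each word of length $2^L$ to length $T$. The hypotheses of Lemma 2 hold with $s_k=G\sigma(2^k)/2$. This gives the gap $\rho GY/(140\sqrt N)$.

Take the better instance and use $\max(X,Y/2)\ge(X+Y)/3$. ∎

For signed progress itself, the error includes overpayment of this order, and sealing the panel does not help if rewards are released exactly (Appendix A.1).

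### 4.2 Reachable states: the sharp Gaussian width

For a bounded set $S$, let $w(S)=\mathbb E\sup_{x\in S}\langle Z,x\rangle$, where $Z$ is a standard Gaussian vector. Call a family of pairs $(x_u,g_u)$ *monotone* if $\langle g_u-g_v,x_u-x_v\rangle\ge0$ for all $u,v$. Points paired with subgradients of one convex function form a monotone family.

**Lemma 3 (Monotone shifts).** Let $(x_u,g_u)$ be a finite family with $\|g_u\|\le G$.

(a) If the family is monotone, then for every $b>0$,

$$
\mathbb E\,\frac{\sum_ue^{b\langle Z,x_u-g_u\rangle}}{\sum_ue^{b\langle Z,x_u\rangle}}\le e^{b^2G^2/2}.
$$

(b) Suppose the $x_u$ are distinct and the family is a union of $K$ monotone families. Let $u^*$ be the almost surely unique maximizer of $\langle Z,x_u\rangle$. Then $\mathbb E\langle Z,-g_{u^*}\rangle\le G\sqrt{2\log K}$.

*Proof.* Both parts use the Gaussian shift identity

$$
\mathbb E\big[F(Z)e^{-b\langle Z,g\rangle}\big]=e^{b^2\|g\|^2/2}\,\mathbb EF(Z-bg).
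$$

(a) Let $p_u(z)=e^{b\langle z,x_u\rangle}/\sum_ve^{b\langle z,x_v\rangle}$ and $q_u=p_u(Z-bg_u)$. By the identity, the left side is at most $e^{b^2G^2/2}\,\mathbb E\sum_uq_u$. We show that $\sum_uq_u\le1$ pointwise.

We have $1/q_u=\sum_vB_{uv}$, where $B_{uv}=\exp(b\langle Z-bg_u,x_v-x_u\rangle)$. Monotonicity gives

$$
B_{uv}B_{vu}=\exp\big(b^2\langle g_u-g_v,x_u-x_v\rangle\big)\ge1 .
$$

By the arithmetic–geometric mean inequality,

$$
\sum_uq_u=\sum_{u,v}q_u^2B_{uv}=\frac12\sum_{u,v}\big(q_u^2B_{uv}+q_v^2B_{vu}\big)\ge\Big(\sum_uq_u\Big)^2 ,
$$

which proves the claim.

(b) Let $C_u$ be the set of $z$ for which $u$ is the unique maximizer of $\langle z,x_u\rangle$. Suppose $z-bg_u\in C_u$ and $z-bg_v\in C_v$ with $u\ne v$. Adding the two strict inequalities that compare $x_u$ with $x_v$ gives $\langle g_u-g_v,x_u-x_v\rangle<0$. So the events $\{Z-bg_u\in C_u\}$ are disjoint within each monotone family, and

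$$
\mathbb Ee^{-b\langle Z,g_{u^*}\rangle}=\sum_ue^{b^2\|g_u\|^2/2}\Pr(Z-bg_u\in C_u)\le Ke^{b^2G^2/2}.
$$

Apply Jensen's inequality with $b=\sqrt{2\log K}/G$. ∎

Let $\bar c_1^{\,2}\ge\dots\ge\bar c_T^{\,2}$ be the slopes of the least concave majorant of $t\mapsto\sum_{s\le t}c_s^2$ on $\{0,\dots,T\}$.

**Theorem 2 (Width of the reachable set).** For all sources and in every dimension,

$$
w(\mathcal R_T)\le G\sqrt{2\log K}\,\sum_{t=1}^T\bar c_t .
$$

For each fixed $T$ and $(\alpha_t,\eta_t)$, the supremum of the left side over sources is $1-o(1)$ times the right side as $K\to\infty$.

*Proof.* Let $\Pi_t=\prod_{s=t+1}^T\alpha_s$, and put $x_u=\Pi_t\theta_u$ for $u\in[K]^t$. For $|u|=t-1$,

$$
x_{uj}=x_u-c_t\nabla f_{t,j}(\theta_u).
$$

For each $j$, the family $(x_u,c_t\nabla f_{t,j}(\theta_u))_{u\in[K]^{t-1}}$ is monotone. Define

$$
\Phi_t(b)=\frac1b\,\mathbb E\log\sum_{u\in[K]^t}e^{b\langle Z,x_u\rangle}.
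$$

Summing Lemma 3(a) over $j$ and applying Jensen's inequality gives

$$
\Phi_t(b)\le\Phi_{t-1}(b)+\frac{\log K}{b}+\frac{b\,c_t^2G^2}2 .
$$

We have $\Phi_0=0$. Each $\Phi_t$ is nonincreasing in $b$ and bounds the width of $\{x_u:u\in[K]^t\}$. Given $M\le T$ and $\mu_1\ge\dots\ge\mu_M>0$, use the nondecreasing values $b_t=\sqrt{2\log K}/(G\mu_t)$ to obtain

$$
w\big(\{x_u:u\in[K]^M\}\big)\le G\sqrt{2\log K}\,\sum_{t=1}^M\frac12\Big(\mu_t+\frac{c_t^2}{\mu_t}\Big).\tag{2}
$$

Take $M=T$ and $\mu_t=\bar c_t$. On each maximal linear piece of the majorant, $\bar c_t^{\,2}$ is the average of $c_s^2$ over that piece. So the sum in (2) equals $\sum_t\bar c_t$.

For sharpness, Lemma 1 and the Sudakov–Fernique inequality give sources with

$$
w(\mathcal R_T)\ge(1-\varepsilon)G\;\mathbb E\max_{u\in[K]^T}\sum_tc_tZ_{u|t},
$$

where the $Z_v$ are independent standard Gaussians. For fixed $T$ and $c$, this expected maximum is $(1+o(1))\sqrt{2\log K}\sum_t\bar c_t$ as $K\to\infty$. This is the ground-state formula for the generalized random energy model [17, 18]. ∎

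For weight decay $\lambda$ and $\eta_t=1/(\lambda t)$, every $c_t$ equals $1/(\lambda T)$. The bound becomes $(G/\lambda)\sqrt{2\log K}$, which is the usual bound for just $K$ points of norm $G/\lambda$.

### 4.3 Signed progress: the matching budget

The passage from width to audit deviation is standard.

**Lemma 4 (Width controls excess).** Let $S$ be independent of the panel, with $\|\theta\|\le r$ on $S$. With probability at least $1-\delta$,

$$
\sup_{\theta\in S}|D(\theta)|\le\frac\rho{\sqrt n}\Big(\sqrt{2\pi}\,w(S)+r\sqrt{2\log(2/\delta)}\Big).
$$

*Proof.* Symmetrize and replace the random signs by standard Gaussians $\zeta_i$. This bounds each of $\mathbb E\sup_SD$ and $\mathbb E\sup_S(-D)$ by

$$
\frac{\sqrt{2\pi}}n\,\mathbb E\sup_{\theta\in S}\sum_{i=1}^n\zeta_i\big(\ell(\theta,z_i)-\ell(0,z_i)\big).
$$

Given the panel, the increments of this process have variance at most $n\rho^2\|\theta-\theta'\|^2$. By Sudakov–Fernique, its expected supremum is at most $\rho\sqrt n\,w(S)$. Changing one panel point changes $\sup_S(\pm D)$ by at most $2\rho r/n$, so McDiarmid's inequality finishes the proof. ∎

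**Theorem 3 (Upper bound).** For all sources and every $\mathsf Q$, with probability at least $1-\delta$,

$$
\max_{\theta\in\mathcal R_T}|D(\theta)|\le\rho G\left(7\Psi+\sqrt{\frac{2\log(2/\delta)}n}\,\sum_{t=1}^Tc_t\right).
$$

*Proof.* The width of $\mathcal R_T$ can be too large when $T>N$, so we pass to a nearby set in which the late steps are proximal. Let $L=\lfloor\log_2N\rfloor$ and $M=\min(T,2^{L+1}-1)$. Keep the notation of the previous section, and let $\tilde f_{t,j}(x)=\Pi_{t-1}f_{t,j}(x/\Pi_{t-1})$. This function is convex and $G$-Lipschitz, and $\nabla f_{t,j}(\theta_u)$ is a subgradient of it at $x_u$.

Set $y_u=x_u$ for $|u|=M$. For $|u|=t-1\ge M$, define

$$
y_{uj}=\arg\min_y\Big\{c_t\tilde f_{t,j}(y)+\tfrac12\|y-y_u\|^2\Big\}.
$$

Then $y_{uj}=y_u-c_th_{uj}$ for some $h_{uj}\in\partial\tilde f_{t,j}(y_{uj})$. Let $Y_t=\{y_u:|u|=t\}$.

*Width.* Apply (2) with $\mu_t=2^{-k/2}\sigma(2^k)$ for $2^k\le t<2^{k+1}$. This gives

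$$
w(Y_M)\le G\sqrt{2\log K}\sum_{k=0}^L2^{k/2}\sigma(2^k).
$$

For $t>M$, choose one word $uj$ for each point of $Y_t$. For each $j$, the pairs $(y_{uj},h_{uj})$ are monotone. If $y_{uj}$ maximizes $\langle Z,\cdot\rangle$ over $Y_t$, then

$$
\langle Z,y_{uj}\rangle\le\max_{y\in Y_{t-1}}\langle Z,y\rangle+c_t\langle Z,-h_{uj}\rangle .
$$

Lemma 3(b) yields $w(Y_t)\le w(Y_{t-1})+c_tG\sqrt{2\log K}$. Summing over $t$ gives $w(Y_T)\le G\sqrt{2n}\,\Psi$.

*Distance.* For $|u|=t-1\ge M$, write $e=x_u-y_u$, $g=\nabla f_{t,j}(\theta_u)$ and $h=h_{uj}$. Monotonicity between $x_u$ and $y_{uj}$ says $\langle g-h,e+c_th\rangle\ge0$. Hence

$$
\|x_{uj}-y_{uj}\|^2=\|e-c_t(g-h)\|^2\le\|e\|^2+c_t^2\big(\|g\|^2-\|h\|^2\big)\le\|e\|^2+c_t^2G^2 .
$$

So every point of $\mathcal R_T$ lies within $G\sigma(M+1)\le G\sigma(2^L)\le\sqrt2\,G\Psi$ of $Y_T$.

Apply Lemma 4 to $Y_T$ with $r=G\sum_tc_t$. Since $D$ is $2\rho$-Lipschitz, the total coefficient of $\rho G\Psi$ is at most $2\sqrt\pi+2\sqrt2<7$. ∎

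At $\delta=1/4$ the bound is below $10\rho G\Psi$. The supremum of the gaps that sources can force therefore lies between $\rho G\Psi/210$ and $10\rho G\Psi$.

**Corollary 1 (Standard step sizes).** Use weight decay $\lambda$.

(a) If $\eta_t=1/(\lambda t^a)$ with $0<a\le1$, then

$$
\lambda\Psi\asymp\frac1{\sqrt N}\left(1+\sqrt{\frac{\min(T,N)}{T^a}}\right),\qquad \sup_T\lambda\Psi\asymp\Big(\frac{\log K}n\Big)^{a/2}.
$$

(b) If $\eta_t=\eta<1/\lambda$ and $T\ge1/(\eta\lambda)$, then

$$
\lambda\Psi\asymp\frac1{\sqrt N}+\sqrt{\eta\lambda\,\min(1,T/N)} .
$$

The upper estimate in (b) holds for all $T$.

The calculation is in Appendix A.2.

## 5 Where the lower bound breaks

The branching sources are not smooth. Smoothness removes the floor in Corollary 1(b) as long as the update is a contraction. The tool is a chain rule that applies to arbitrary nonexpansive maps.

**Lemma 5 (Additive chain rule).** Let $S\subset\mathbb R^d$ be bounded. Let $V_1,\dots,V_K:S\to\mathbb R^d$ be $1$-Lipschitz, with $\|V_j(x)-x\|\le\varepsilon$ on $S$. Then

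$$
w\Big(\bigcup_jV_j(S)\Big)\le w(S)+\frac\pi2\,\varepsilon\sqrt{2\log K}.
$$

*Proof.* It suffices to treat finite $S$. For each pair $(x,j)$, put $p=(x+V_jx)/2$ and $q=(x-V_jx)/2$. As in [16], consider the path

$$
P_{x,j}(\phi)=(p+q\cos\phi,\;q\sin\phi)\in\mathbb R^{2d},\qquad 0\le\phi\le\pi .
$$

It runs from $(x,0)$ to $(V_jx,0)$, with $\|P'\|,\|P''\|\le\varepsilon/2$. Let $\Delta$ denote the difference between two pairs with the same $j$. Then

$$
\langle\Delta P',\Delta P\rangle=-\tfrac14\sin\phi\,\big(\|\Delta x\|^2-\|\Delta(V_jx)\|^2\big)\le0 .
$$

So the pairs $(P,-P')$ form $K$ monotone families at each angle. Let $W(\phi)$ be the width of all the points at angle $\phi$. Keep one index for each distinct point, and follow the maximizer back to angle $\phi-h$. Lemma 3(b) and Taylor's formula give

$$
W(\phi)-W(\phi-h)\le\tfrac12h\varepsilon\sqrt{2\log K}+O(h^2),
$$

uniformly in $\phi$. Sum over a partition of $[0,\pi]$ and let $h\to0$. ∎

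In this section the sources are fixed and $G$-Lipschitz, but may be nonconvex. Their curvature lies in $[-\nu,\beta]$, where $\nu,\beta\ge0$. This means that $f_j+\frac\nu2\|\cdot\|^2$ and $\frac\beta2\|\cdot\|^2-f_j$ are convex. For a constant step with $0<\eta\lambda<1$, the update $U_j(\theta)=(1-\eta\lambda)\theta-\eta\nabla f_j(\theta)$ is then $\gamma$-Lipschitz, where

$$
\gamma=\max\{1-\eta(\lambda-\nu),\;\eta(\lambda+\beta)-1\}.
$$

**Theorem 4 (Stability threshold).**

(a) If $\gamma<1$, then with probability at least $1-\delta$, simultaneously for all horizons and schedules,

$$
|D(\theta_T)|\le\frac{\rho G}{\sqrt n}\left(\frac{12\,\eta}{1-\gamma}\sqrt{\log(K+1)}+\frac1\lambda\sqrt{2\log(2/\delta)}\right).
$$

(b) If $\gamma>1$, then for every $n$ there are two such sources and a horizon at which they force the gap $\rho G\eta/800$.

*Proof.* Part (b) is proved in Appendix A.3. For (a), let $S_0=\{0\}$ and let $S_{t+1}$ be the convex hull of $\{0\}\cup\bigcup_jU_j(S_t)$. These sets increase and stay in the ball of radius $G/\lambda$. Their union contains every reachable state.

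On that ball, $V_j=U_j/\gamma$ is $1$-Lipschitz. Since $1-\eta\lambda\le\gamma<1$, it moves each point by at most $2\eta G/\gamma$. Add the identity map as $V_0$. Then $S_{t+1}$ lies in the convex hull of $\gamma\bigcup_{j\ge0}V_j(S_t)$, and Lemma 5 gives

$$
w(S_{t+1})\le\gamma\,w(S_t)+\pi\eta G\sqrt{2\log(K+1)} .
$$

Hence $\bigcup_tS_t$ has width at most $\pi\eta G\sqrt{2\log(K+1)}/(1-\gamma)$. Apply Lemma 4, using $2\pi^{3/2}<12$. ∎

For convex sources the threshold is $\eta=2/(\beta+\lambda)$. If $\eta\le2/(\beta+2\lambda)$, then $\eta/(1-\gamma)=1/\lambda$, so the budget does not depend on the step size or the smoothness.

## 6 Discussion

**Stronger schedulers.** The proof of Theorem 4(a) takes convex hulls at every stage. It therefore also covers a scheduler that mixes sources, shortens steps and averages checkpoints after reading the panel. By continuity it covers the regularized minimizer of every mixture. For these sources, the $\tilde O(\sqrt{K/n})$ selection penalty of [7] improves to order $\sqrt{\log K/n}$.

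**Width versus covering numbers.** Dudley's entropy integral cannot give Theorem 2, even with exact covering numbers. For orthogonal linear sources and equal weights, the reachable set fills a simplex as $T\to\infty$. The entropy integral of the unit simplex has order $\log^{3/2}K$, whereas its width has order $\sqrt{\log K}$.

## 7 Limitations

Theorems 2 and 3 require convex training losses and do not cover general neural networks. Theorem 4(b) shows that negative curvature exceeding the weight decay already rules out a vanishing horizon-free budget. We do not decide the boundary case $\gamma=1$.

The lower bounds use exponentially high dimension and a worst-case Lipschitz audit loss. Structured audits, such as linear prediction with bounded features, can have smaller budgets. The lower bounds also do not apply to a secret panel with noisy or rationed feedback.

Theorem 3 holds at each fixed horizon. A union bound covers all horizons, at the cost of replacing $\delta$ by $\delta/(2T^2)$ at horizon $T$.

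## 8 Conclusion

For a scheduled convex learner, the worst-case false-positive budget of signed compression progress has order $\rho G\Psi$. No reward rule that also pays for real progress improves on this by more than a constant. The remaining design choice is the optimizer. Steps $1/(\lambda t)$ make an arbitrarily long curriculum as cheap to audit as $K$ models, while slower decay provably needs a larger panel.

## A Additional theorem details

### A.1 Overpayment by signed progress

Use the instance of Lemma 2 under $\mathsf Q_0$. At $\vartheta_u$, signed progress pays $\sum_k\omega_k\bar z_{u|2^k}$, where $\bar z_v$ is the panel mean of $z_v$. Let the scheduler extend its word one level at a time, choosing the extension with the largest mean.

At level $k$ it chooses among $M_k=K^{\lceil2^{k-1}\rceil}\le e^n$ independent averages of $n$ fair signs. By the standard binomial tail estimate, their expected maximum is $\gtrsim\sqrt{\log M_k/n}\gtrsim b_k$. The expected payment is therefore $\gtrsim\sum_k\omega_kb_k\ge2\Gamma$, at zero true improvement.

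Now suppose the panel is sealed but exact candidate rewards are released before the first choice. Add $\varepsilon h(z)\min(\|\theta\|,1)$ to the loss, where $h$ takes values in $[0,1]$. This changes the Lipschitz constant, total payments and true improvements by at most $\varepsilon$.

In both instances of Theorem 1, a first step leaves the origin. So for two distinct empirical distributions, the difference between their first candidate rewards is a nonconstant affine function of $h$. There are finitely many empirical distributions. For almost every $h$, one released reward therefore identifies all the means $\bar z_v$, and the attack proceeds. Decoding a panel from exact log-loss values is an idea of Whitehill [19].

### A.2 Proof of Corollary 1

Suppose $\sigma(1)\le C\sigma_*$ and $\sigma(\lceil T/2\rceil)\ge\sigma_*/C$ for an absolute constant $C$. Summing a geometric series then shows that the second sum in (1) is $\asymp\sigma_*\sqrt{\min(T,N)}$.

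(a) Here $\lambda c_t=t^{-a}\prod_{s=t+1}^T(1-s^{-a})$, and telescoping gives

$$
\lambda\sum_{s=t}^Tc_s=1-\prod_{s=t}^T(1-s^{-a}).
$$

In particular $\sum_tc_t=1/\lambda$. Since $c_{t+1}/c_t=t^a/((t+1)^a-1)\ge1$, we have $\sigma(1)^2\le c_T\sum_tc_t=T^{-a}/\lambda^2$.

The last $m=\lceil T^a/2\rceil\le T^a$ weights sum to at least $(1-e^{-1/2})/\lambda$, and their indices are at least $\lceil T/2\rceil$. By Cauchy–Schwarz, $\sigma(\lceil T/2\rceil)\gtrsim T^{-a/2}/\lambda$. So we may take $\sigma_*=T^{-a/2}/\lambda$. Up to constants, the resulting expression is largest at $T=\lfloor N\rfloor$.

(b) Put $\alpha=1-\eta\lambda$. Then

$$
\sum_tc_t=\frac{1-\alpha^T}\lambda,\qquad \sigma(t)^2=\eta^2\,\frac{1-\alpha^{2(T-t+1)}}{1-\alpha^2}.
$$

These are at most $1/\lambda$ and $\eta/\lambda$ respectively. If $T\ge1/(\eta\lambda)$ and $t\le\lceil T/2\rceil$, they are within absolute constants of those bounds. Take $\sigma_*=\sqrt{\eta/\lambda}$. ∎

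### A.3 Boundary construction: proof of Theorem 4(b)

Take $K=2$, $L=\lfloor\log_2N\rfloor$ and $d=2^{2^L}$. Let $B=\operatorname{diag}(1,\dots,d)$, let $\mathbf 1$ be the all-ones vector, and put $r=\eta G/7$.

*A control problem.* Consider $\dot\varphi=B\varphi+s(\tau)\mathbf 1$ with $\varphi(0)=0$. The Vandermonde vectors $\mathbf 1,B\mathbf 1,\dots,B^{d-1}\mathbf 1$ span $\mathbb R^d$. By Kalman's criterion, any point $y$ can be reached at time $1$ by a continuous control that depends linearly on $y$.

Take $y=e^{-\tau_0B}re_i$. For large $\tau_0$, and for all $i\le d$, the control satisfies $|s|\le1$ and the path stays in the ball of radius $r$. Continuing with $s=0$ reaches $re_i$ at time $1+\tau_0$ without leaving that ball.

*Discretization.* Put $\varepsilon=(1+\tau_0)/T$. Choose signs $s_t\in\{\pm1\}$ greedily so that $|\varepsilon\sum_{m\le t}s_m-\int_0^{\varepsilon t}s|\le\varepsilon$ for all $t$. Define

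$$
\varphi_0=0,\qquad\varphi_t=(I+\varepsilon B)\varphi_{t-1}+\varepsilon s_t\mathbf 1.\tag{3}
$$

Then $\varphi_t-\varphi(\varepsilon t)=\varepsilon B\sum_{m<t}(\varphi_m-\varphi(\varepsilon m))+O(\varepsilon)$. The discrete Grönwall inequality gives $\max_t\|\varphi_t-\varphi(\varepsilon t)\|=O(\varepsilon)$, with a constant independent of $T$. For large $T$, all $d$ discrete paths stay in the ball of radius $\eta G/6$. Their endpoints have norms and pairwise distances at least $\eta G/8$.

*The sources.* Since $\gamma>1$, either $\nu>\lambda$ or $\beta>2/\eta-\lambda$. Set $(\varsigma,\kappa)=(1,\lambda)$ in the first case, and $(\varsigma,\kappa)=(-1,2/\eta-\lambda)$ otherwise. Let $H=\kappa I+(\varepsilon/\eta)B$, and define

$$
q(\theta)=\max_{\|y\|\le G/2}\Big\{\langle y,\theta\rangle-\tfrac12\langle y,H^{-1}y\rangle\Big\},\qquad
f_\pm(\theta)=-\varsigma\,q(\theta)\mp\frac\varepsilon\eta\langle\mathbf 1,\theta\rangle .
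$$

The function $q$ is convex, $G/2$-Lipschitz and $\|H\|$-smooth. Its gradient is $H\theta$ whenever $\|H\theta\|\le G/2$. For large $T$, the sources $f_\pm$ are therefore $G$-Lipschitz with curvature in $[-\nu,\beta]$, and $\|H\|\le3/\eta$. On the ball of radius $\eta G/6$, their updates are

$$
U_\pm(\theta)=\varsigma(I+\varepsilon B)\theta\pm\varepsilon\mathbf 1 .
$$

Choosing the source with sign $\varsigma^ts_t$ at step $t$ makes $\varsigma^t\theta_t$ follow (3).

Label the $d$ endpoints by the words in $[2]^{2^L}$. Lemma 2 does not use convexity, so it applies with every separation equal to $\eta G/8$. It gives a gap of at least

$$
\frac{\rho\,2^{L/2}}{70\sqrt N}\cdot\frac{\eta G}8\ge\frac{\rho G\eta}{800}.\qquad∎
$$
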